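# Min-d-Occur: A First-Moment Proof of the Success Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stream of subsets of an $n$-element set is promised to contain $k$ elements that occur at least $D$ times each. Jain and Galhotra gave a randomized online algorithm that, with probability $1-O\left(\frac{kd\log n}{D}+\frac1n\right)$, selects $k$ elements that each occur $d$ more times after being selected. We give a short proof of this theorem. One inequality about a single element, summed over the elements, replaces their injection between sets of coin-toss outcomes. The proof gives the explicit bound $1-\frac{3kd\ln n}{D}-\frac5n$ and removes their assumption $k=o(n/\log n)$. The constant 3 is best possible for this algorithm.

## 1 Introduction

Let $S_n$ be a ground set of size $n\ge2$, and let subsets $S^1,\dots,S^\Delta\subseteq S_n$ be revealed one at a time. An element *occurs* at time $t$ if it belongs to $S^t$. While reading the stream, an algorithm must commit to elements that will keep occurring. Jain and Galhotra (2014) formalized this task under a promise that frequent elements exist. We state their problem in the form used in their analysis, with positive integer parameters $k$, $d$ and $D$.

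**Definition 1. Hits and misses.** *An element selected at time $t$ is a* hit *if it belongs to at least $d$ of the sets $S^{t+1},\dots,S^\Delta$, and a* miss *otherwise.*

**Definition 2. Constrained-min-d-occur.** *The input is a stream, fixed in advance, in which at least $k$ elements occur at least $D$ times each. An online algorithm succeeds if it selects $k$ distinct elements and all of them are hits. This event is denoted by $S_o$.*

Future occurrences are thus counted from each element's own selection time, exactly as in the event $S_o$ of their Section 4. Their main result (Theorem 3 there) is that their algorithm satisfies

$$\Pr[S_o]\ \ge\ 1-O\left(\frac{kd\log n}{D}+\frac1n\right)$$

when $D>3d\log n$ and $k=o(n/\log n)$.

**Contributions.** We prove this theorem, for the same algorithm, by bounding the expected number of misses. The proof occupies Section 4, uses no outside result, and needs neither of the two conditions on the parameters. Section 5, which is not needed for the proof, shows that the resulting leading constant is sharp.

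## 2 Related Work

Awerbuch et al. (1996) studied how to commit to one of many options, such as a workstation on which to run a job, with no forecast of their future performance. Their work is the origin of the coin whose bias grows geometrically, and of the comparison between a head and a head $d$ steps earlier. We use both ideas.

Jain and Galhotra (2014) carried this approach over to $k$ selections, and theirs is the only earlier proof of the theorem that we know. It first restricts attention to an intermediate set of coin-toss outcomes. The probability of that set is estimated by a binomial sum, which is the source of the restriction on $k$. The set is then injected into $S_o$ by editing the tosses of all $k$ selected elements at once. The edit has two cases, depending on whether a bias exceeds $1/2$, and each case needs its own likelihood-ratio estimate. The proof below has no intermediate set, binomial sum, injection or case split on the bias. It uses just one fact about the interaction between elements: a later toss of an element is no more likely to take place than an earlier one.

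Bounding the probability that an object is chosen badly by a small multiple of the probability that it is chosen, and then summing over objects, is a familiar device in the theory of padded decompositions initiated by Bartal (1996) and others. Claim 3 of Filtser (2019), which concerns truncated exponential shifts in a graph, has the same shape as our Lemma 1. What we add is the observation that such an inequality holds here and makes the joint analysis of the $k$ selections unnecessary.

## 3 Algorithm

Algorithm 1 is that of Jain and Galhotra. At the $x$-th occurrence of an element that is still unselected, it tosses a fresh coin that shows heads with probability

$$p_x=\min\left\{1,\ \frac{n^{3x/D-2}}{d}\right\}.$$

The truncation at 1 is implicit in their description.

**Algorithm 1** (Jain and Galhotra, 2014)

```
y ← ∅, and x_a ← 0 for every a ∈ S_n
for t = 1, ..., Δ:
    for each a ∈ S^t \ y, in a fixed order:
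        x_a ← x_a + 1
        with probability p_{x_a}, add a to y
        if |y| = k, return y
return y
```

## 4 Analysis

The algorithm fails only if it selects a miss or selects fewer than $k$ elements. We give one lemma for each possibility. Put

$$\varepsilon=\frac{3d\ln n}{D},\qquad \rho=n^{-3d/D}=e^{-\varepsilon}\ \ge\ 1-\varepsilon .$$

Since $\rho p_x=\min\{\rho,\ n^{3(x-d)/D-2}/d\}$, we have

$$\rho p_x\le\frac1{dn^2}\quad\text{for }x\le d,\qquad\qquad \rho p_x\le p_{x-d}\quad\text{for }x>d. \tag{1}$$

**Lemma 1.** *For every element $a$,*

$$\Pr[a\text{ is a miss}]\ \le\ \varepsilon\Pr[a\text{ is selected}]+\frac1{n^2}.$$

*Proof.* Suppose that $a$ occurs $N$ times in all. Let $r_x$ be the probability that a coin is tossed at its $x$-th occurrence, that is, that the algorithm is still running and $a$ is still unselected. If this toss takes place, then so did all earlier tosses for $a$. Hence $r_1\ge r_2\ge\dots\ge r_N$.

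The coin is fresh, so $a$ is selected at its $x$-th occurrence with probability $r_xp_x$. This selection is a hit exactly when $x\le N-d$. By (1),

$$\rho\Pr[a\text{ is selected}]=\sum_{x=1}^{N}r_x\,\rho p_x\ \le\ \frac1{n^2}+\sum_{x=d+1}^{N}r_{x-d}\,p_{x-d}=\frac1{n^2}+\Pr[a\text{ is a hit}],$$

where the last sum is empty if $N\le d$. Subtract both sides from $\Pr[a\text{ is selected}]$ and use $1-\rho\le\varepsilon$. □

**Lemma 2.** *If $\varepsilon\le1$, the probability that fewer than $k$ elements are selected is at most $4/n$.*

*Proof.* The hypothesis gives $D>d$ and $\rho\ge1/e$. Fix $k$ elements that occur at least $D$ times each. If fewer than $k$ selections are made, the whole stream is read and one of these elements is never selected. That element gets tails at each of its $d$ occurrences $x=D-d+1,\dots,D$.

For these $x$ we have $p_x\ge\min\{1,\rho n/d\}$, so $1-p_x\le e^{-\rho n/d}$. By the union bound, the probability in question is at most

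$$k\,e^{-\rho n}\ \le\ n\,e^{-n/e}\ \le\ \frac4n .$$

The last step holds because the maximum of $u^2e^{-u/e}$ over $u\ge0$ is 4, attained at $u=2e$. □

**Theorem 3.** *On every instance of constrained-min-d-occur, Algorithm 1 satisfies*

$$\Pr[S_o]\ \ge\ 1-\frac{3kd\ln n}{D}-\frac5n .$$

*Proof.* We may assume $\varepsilon\le1$, since otherwise the right side is negative. At most $k$ elements are selected, so summing Lemma 1 over the $n$ elements gives

$$\Pr[\text{some element is a miss}]\ \le\ \mathbb E[\text{number of misses}]\ \le\ k\varepsilon+\frac1n. \tag{2}$$

Adding the bound of Lemma 2, the algorithm fails with probability at most $k\varepsilon+5/n$. □

The same computation remains informative when $k$ is so large that Theorem 3 is vacuous.

**Corollary 4.** *The expected number of hits is at least $k\left(1-\frac{3d\ln n}{D}-\frac5n\right)$.*

*Proof.* Again assume $\varepsilon\le1$. By Lemma 2, the expected number of selections is at least $k(1-4/n)$. Subtract the bound (2) on the expected number of misses. □

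## 5 Tightness

Jain and Galhotra close by raising the question of how tight their bound is. The following example answers it for Algorithm 1, as far as the leading term is concerned.

**Proposition 5.** *Fix $k$, $d$ and a real $c>0$. There are instances with $n\to\infty$ and $\varepsilon\to c$ on which $\Pr[S_o]\to e^{-kc}$.*

*Proof.* Let $N=\lceil 3d\ln n/(2c)\rceil$ and $D=2N$, so that $\varepsilon\to c$. The stream consists of singletons, and the occurrences of each element form one consecutive block. First come $n-k$ *short* blocks of length $N$, and then $k$ blocks of length $D$.

Draw a coin for every occurrence in advance. Since $p_N=n^{-1/2}/d$, the sum $s=p_1+\dots+p_N$ satisfies

$$n^{-1/2}/d\ \le\ s\ \le\ Nn^{-1/2}=o(1).$$

The first head of a given short block is at position $x$ with probability between $(1-s)p_x$ and $p_x$. The number of short blocks containing a head is therefore binomial with mean at least $(n-k)(1-s)s\to\infty$, so it is at least $k$ with probability $1-o(1)$. In that case the algorithm selects the elements of the first $k$ such blocks, each at its first head.

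Condition on which short blocks contain a head. The blocks remain independent, and each of the $k$ selections is a hit with probability

$$(1+o(1))\,\frac{p_1+\dots+p_{N-d}}{p_1+\dots+p_N}=(1+o(1))\,\frac{\rho\, n^{3/2}-1}{n^{3/2}-1}\ \longrightarrow\ e^{-c},$$

by summing the two geometric series. □

Since $(1-e^{-kc})/(kc)\to1$ as $c\to0$, the constant 3 in Theorem 3 cannot be lowered, even if $5/n$ is replaced by any other function of $n$ that tends to zero.

## 6 Discussion

The success guarantee of Jain and Galhotra follows from a first-moment bound and holds for every $k\le n$. The reason is that moving a selection $d$ occurrences earlier lowers the bias of its coin by at most a factor $\rho$, and does not lower the chance that the coin is tossed.

The explicit constant also corrects a side remark in their paper. Their Corollary 4 infers $\Pr[S_o]\ge2/3$ for $k=1$ from $D>3d\log n$, which overlooks the constant hidden in the $O$-notation. Proposition 5 with $c=1/2$ gives instances with $D\ge6d\ln n>3d\log_2 n$ whose success probability tends to $e^{-1/2}<2/3$. Theorem 3 supplies a valid replacement: for $k=1$ and $D\ge9d\ln n$, the success probability is at least $2/3-5/n$.
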